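# Uncertainty Quantification for Projection Pursuit Gaussian Process Regression with Unlimited Dimension Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection pursuit Gaussian process regression fits a sum of ridge kernels, often with more hyper-parameters than observations. The model is not identifiable, and the reliability of its prediction intervals has been an open question. In this work, we answer this question without any bound on the number of ridge terms. We assume a fixed input dimension, independent design points with a bounded density, Matérn components, and a relative nugget no smaller than a negative power of the sample size. First, let the response function and the training rule be arbitrary, and estimate only the process variance by maximum likelihood. In large samples, the usual interval, inflated by a constant, then covers the response outside any prescribed fraction of the inputs. Second, if all hyper-parameters nearly maximize the likelihood, the width and the error at most inputs are within a constant of an error bound for the best kernel in the family. Third, if the response is a Gaussian process from the family, the maximum likelihood predictive distribution approaches the true one at a polynomial rate, on average over the inputs. The results extend to all stationary kernels whose spectral measures change by bounded factors under dilation.

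## 1 Introduction

A surrogate for an expensive computer simulation has to predict the output and to report how far the prediction can be trusted. Gaussian process regression is widely used because it does both (Santner et al., 2019). With several inputs and few runs, its accuracy depends on a covariance function that reflects the structure of the simulator, and this structure must be learned from the same runs.

Projection pursuit (Friedman and Stuetzle, 1981) supplies a flexible structure of this kind. Gilboa et al. (2013) and Delbridge et al. (2020) build covariance functions from one-dimensional projections of the input. Chen and Tuo (2020) propose *dimension expansion* for projection pursuit Gaussian process regression (PPGPR). They use more projections than inputs, possibly almost as many as runs, and train them jointly on the likelihood. They report accurate predictions but wide confidence bands, suggest non-identifiability as a cause, and leave uncertainty quantification open. The opposite danger is also real, since rich covariance families can overfit the likelihood and become overconfident (Lázaro-Gredilla et al., 2010; Ober et al., 2021).

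In this work, we show that dimension expansion causes neither problem in large samples, however far it is carried. We consider a fixed input dimension, an independent random design, and a nugget that may decrease polynomially in the sample size.

- **Coverage.** For any response and any way of choosing the projections, the maximum likelihood variance prevents overconfidence by more than a constant factor at most inputs (Theorem 1).
- **Width.** If the whole likelihood is nearly maximized, the width and the error at most inputs obey an oracle bound with no logarithmic loss (Theorem 2). The same estimator attains the univariate rate for ridge sums and the usual multivariate rate for Sobolev functions, up to the smoothness of the kernel.
- **Calibration.** If the Gaussian model is correct, the maximum likelihood predictor is asymptotically efficient at a random input, and its intervals need no inflation (Theorem 3).

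No penalty, early stopping or validation set is used. The proofs rely on a dilation property of the spectral measure, so they also apply to sums and products of Matérn kernels.

This article is organized as follows. Section 2 reviews PPGPR and the existing theory. Section 3 states the main results, and Section 4 gives examples. Section 5 discusses the limitations. All theorems and corollaries are proved in the Supplementary Materials at the end of the article.

## 2 Review on projection pursuit Gaussian process regression

### 2.1 Prediction and likelihood

Let $X_1,\dots,X_n\in\Omega=[0,1]^d$ be the design and $Y=(Y_1,\dots,Y_n)^T$ the responses. For a stationary kernel $K$, write $\mathbf K_n=(K(X_i-X_j))_{i,j\le n}$ and $r(x)=(K(x-X_i))_{i\le n}$. The predictive distribution at an untried input $x$ is
$$
p_K(x)=N\big(\hat y_K(x),\sigma_K^2(x)\big),\qquad \hat y_K(x)=r^T(x)\mathbf K_n^{-1}Y,\qquad \sigma_K^2(x)=K(0)-r^T(x)\mathbf K_n^{-1}r(x).
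$$
Maximizing the likelihood is the same as minimizing
$$
l(K)=Q(K)+\log\det\mathbf K_n,\qquad Q(K)=Y^T\mathbf K_n^{-1}Y .
$$
Among the multiples of $K$, the minimizer is $Q(K)K/n$. Hence a kernel whose variance is estimated by maximum likelihood satisfies $Q=n$.

Let $\Phi$ be a univariate Matérn correlation function with smoothness $\nu$. Its spectral density is proportional to $(\phi^2+t^2)^{-\nu-1/2}$ for some $\phi>0$. We write the PPGPR kernel as
$$
K(h)=\omega 1\{h=0\}+\int\Phi(w^Th)\,\mu(dw), \tag{1}
$$
where $\omega$ is the nugget and $\mu$ is a finite measure on $\mathbb R^d$. Chen and Tuo (2020) put mass $1/M$ on each of $w_1,\dots,w_M$.

If $M$ and the total mass are free, their kernels give the same infimum of $l$ as (1). Indeed, by Carathéodory's theorem a finite mixture reproduces any matrix $\mathbf K_n$ arising from (1), and repeated directions approximate unequal weights.

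### 2.2 Existing theory: scope and limitations

For a Gaussian response, Stein (1988, 1999) and Kirchner and Bolin (2022) determine when a fixed, incorrect covariance gives asymptotically optimal predictions. Putter and Young (2001) allow estimated covariances under a contiguity condition. Kaufman and Shaby (2013) and Li (2022) treat Matérn families with finitely many unknown parameters, and a recent preprint (arXiv:2612.19977) studies efficient estimation of covariance parameters more generally. The family (1) is infinite-dimensional, and its spectral measures can be supported on unknown lines.

For a deterministic response, Teckentrup (2020) bounds the prediction error when finitely many hyper-parameters are estimated in a compact set. Karvonen et al. (2020) study the maximum likelihood variance of a fixed Sobolev kernel and show that its intervals can become overconfident only slowly. Karvonen (2021) gives related rates under misspecified smoothness. Wang (2021) shows that such intervals can be unreliable in strong norms.

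We therefore measure coverage at most inputs, as Cai et al. (2014) and Sniekers and van der Vaart (2015) do in noisy regression. We are not aware of an earlier coverage guarantee for these intervals that holds for every response and every choice of the remaining hyper-parameters.

## 3 Uncertainty quantification under dimension expansion

Throughout, the design points are independent with a law $P$ on $\Omega$ whose density is at most $\rho$. We fix $\alpha\ge1$ and $b\ge1$ and let $n\ge2$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d,\rho,\alpha,b$ and may change from line to line.

### 3.1 Regular kernels

Consider a kernel
$$
K(h)=\omega1\{h=0\}+\int\cos(\xi^Th)\,S(d\xi),
$$
where $\omega\ge0$ and $S$ is a finite symmetric measure. We call $K$ *regular* if
$$
a^{-\alpha}S(E)\le S(aE)\le a^\alpha S(E)\qquad\text{for all }a\ge1\text{ and all Borel }E\subset\mathbb R^d. \tag{2}
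$$
Let $\mathcal K_n$ be the set of regular kernels with $\omega\ge n^{-b}K(0)>0$. A *fitted kernel* is any measurable function of the training data with values in $\mathcal K_n$.

A change of variables shows that a Matérn kernel on $\mathbb R^k$ satisfies (2) with $\alpha=\max(k,2\nu)$, for every range parameter. Condition (2) is preserved by mixtures and by linear maps of the input, and the indices $\alpha$ add under products. Hence **every kernel (1) is regular with $\alpha=\max(1,2\nu)$, whatever the number, lengths and directions of the projections.** We denote by $\mathcal P_n$ the set of kernels (1) that belong to $\mathcal K_n$.

Partition the frequency space into the cubes $q=z+[-1/2,1/2)^d$, $z\in\mathbb Z^d$. The *level* $v(K)$ of $K\in\mathcal K_n$ is the unique positive solution of
$$
v=\omega+\sum_q\min\{S(q),\,v/n\}. \tag{3}
$$
The proofs show that $v(K)$ is the typical size of $\sigma_K^2(x)$. Similar fixed-point equations are used to approximate learning curves (Sollich and Halees, 2002).

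### 3.2 Coverage for an arbitrary response

In this subsection and the next, the training pairs $(X_i,Y_i)$ and a new pair $(X_*,Y_*)$ are independent and identically distributed. Nothing is assumed about the response given the input. In particular, we may have $Y_i=f(X_i)$ for any measurable $f$. We write $\mathbb P_*$ for probability over the new pair, given the training data.

**Theorem 1.** *Let $\hat K$ be any fitted kernel. With probability at least $1-C/n$, the following holds. If $Q(\hat K)\le n$, then for all $t\ge1$,*
$$
\mathbb P_*\big\{|Y_*-\hat y_{\hat K}(X_*)|>t\,\sigma_{\hat K}(X_*)\big\}\le C(t^{-c}+n^{-c}).
$$

For any target coverage below one, a single multiplier $t$ therefore works for all simulators and all training rules once $n$ is large. The projections may come from gradient descent stopped at any time, or from a rule that tries to overfit. It suffices to rescale the kernel by maximum likelihood at the end.

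### 3.3 Width and accuracy

Coverage is useful only if the intervals are short. For a family $\mathcal F\subset\mathcal K_n$ that is closed under multiplication by positive numbers, define
$$
R_n^2=\inf_{K\in\mathcal F}v(K)\,Q(K)/n .
$$
If $Y_i=f(X_i)$, then $Q(K)\le\|f\|_K^2$, where $\|\cdot\|_K$ is the reproducing kernel Hilbert space (RKHS) norm for the continuous part of $K$. In that case $R_n\le\inf_{K\in\mathcal F}\|f\|_K\sqrt{v(K)/n}$.

**Theorem 2.** *In the setting of Theorem 1, the following holds with probability at least $1-C/n$. If $Q(\hat K)\le n$ and $l(\hat K)\le\inf_{K\in\mathcal F}l(K)+n$, then for all $t\ge1$,*
$$
\mathbb P_*\big\{|Y_*-\hat y_{\hat K}(X_*)|+\sigma_{\hat K}(X_*)>tR_n\big\}\le C(t^{-c}+n^{-c}).
$$

The constants do not depend on $\mathcal F$. Enlarging the family, even to all of $\mathcal K_n$, can only improve the bound.

### 3.4 Exact calibration under the Gaussian model

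Let $\mathrm{TV}$ denote total variation distance.

**Theorem 3.** *Suppose the response is a centered Gaussian process, independent of the design, with covariance $K_0\in\mathcal K_n$. Let $\hat K$ be a fitted kernel with $l(\hat K)\le l(K_0)+\sqrt n$ almost surely. Then*
$$
\mathbb E\int\mathrm{TV}\big(p_{\hat K}(x),p_{K_0}(x)\big)\,P(dx)\le Cn^{-c}.
$$

The hypothesis holds for a near-maximizer of the likelihood over any subfamily of $\mathcal K_n$ that contains $K_0$. At a random input, the theorem gives $\sigma_{\hat K}/\sigma_{K_0}\to1$ and $(\hat y_{\hat K}-\hat y_{K_0})/\sigma_{K_0}\to0$ in probability. Every nominal interval has its stated coverage up to $Cn^{-c}$. The directions need not be recovered.

The three theorems have a common explanation. Condition (2) spreads spectral mass along rays. A long segment of a ray produces a covariance matrix whose largest eigenvalue is much smaller than its trace, so one segment cannot be tuned to explain much of the data. By sampling segments, we approximate all of $\mathcal K_n$, up to scale, by $\exp(n^{1-c})$ matrices. This set is too small to overfit $n$ observations.

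## 4 Examples

### 4.1 Ridge sums and Sobolev functions

**Corollary 1.** *Let $\alpha\ge\max(1,2\nu)$, $b\ge2\nu$, $\mathcal F\supset\mathcal P_n$, $0<\beta\le\nu$ and $Y_i=f(X_i)$. Here constants may also depend on $\Phi$ and $\beta$.*

*(a) Suppose $f(x)=\sum_{k=1}^mf_k(u_k^Tx)$, with $1\le m\le\infty$, arbitrary unit vectors $u_k$, and $B=\sum_k\|f_k\|_{H^{\beta+1/2}(\mathbb R)}<\infty$. Then*
$$
R_n\le CBn^{-1/2}\min\{(m/n)^\beta,\ n^{-\beta/d}\}.
$$

*(b) If $f\in H^{\beta+d/2}(\mathbb R^d)$, then $R_n\le C\|f\|_{H^{\beta+d/2}}\,n^{-(\beta+d/2)/d}$.*

For fixed $m$, part (a) is the classical rate for one univariate function of smoothness $\beta+1/2$. Part (b) is the classical $d$-variate rate. By Theorems 1 and 2, maximum likelihood PPGPR attains these widths at most inputs while retaining coverage. It does not need to know $m$, $\beta$, the directions, or which case holds.

### 4.2 A noise-free Gaussian simulator

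The nugget is needed only in the fitted model.

**Corollary 2.** *Let $K_0$ be a fixed nonconstant regular kernel without a nugget, and let $b\ge3\alpha+4$. Put $K_{0,n}=K_0+2n^{-b}K_0(0)1\{h=0\}$. Suppose the response is a centered Gaussian process with covariance $K_0$, independent of the design. If a fitted kernel satisfies $l(\hat K)\le l(K_{0,n})+\sqrt n$ whenever $Y\ne0$, then the conclusion of Theorem 3 holds, with $C$ depending also on $K_0$.*

This covers additive Matérn processes, finite ridge sums with unknown directions, and continuous mixtures of ridge processes, all fitted with the same unrestricted family $\mathcal P_n$.

### 4.3 A kernel that does overfit

Condition (2) cannot be dropped from Theorem 1, even with one projection. Take $d=1$, uniform $P$, $f(x)=x$, and $K(h)=\cos(wh)+2n^{-b}1\{h=0\}$.

The design points are almost surely linearly independent over the rationals. By Kronecker's theorem, some $w\ge n$ places every $(\cos wX_i,\sin wX_i)$ within $n^{-b}$ of $(Y_i,\sqrt{1-Y_i^2})$. Then $Q(K)\le1+n^{1-b}/2\le n$. With probability tending to one, the Gram matrix of the two features has smallest eigenvalue at least $cn$, so $\sigma_K^2\le Cn^{-b}$ everywhere.

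However, $\hat y_K$ has period $2\pi/w$. A function with this period is within $\delta$ of $f$ on a set of measure at most $2\delta+2\pi/w$. Hence the coverage tends to zero for every fixed $t$.

## 5 Discussion

In this paper, we have shown that PPGPR supports uncertainty quantification with any number of projections. For random designs in a fixed dimension, non-identifiability does not impair coverage or the order of the width. Under a correct model, it does not impair exact calibration either.

Several limitations remain. The constants depend on $d$ and are not computed, and the exponent $c$ is small. The results therefore say nothing quantitative about very small designs, such as the $n=5d$ runs used by Chen and Tuo (2020). Coverage holds at most inputs rather than at all inputs, which is unavoidable for arbitrary responses because a narrow spike can escape the design. Theorems 2 and 3 require a nearly optimal likelihood value, and we do not prove that gradient descent finds one. Finally, Latin hypercube and deterministic designs are not covered, nor is the squared exponential kernel, which violates (2).

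## Supplementary Materials

The bounds are trivial for bounded $n$, so we take $n$ large. Put $\theta=1/(\alpha+1)$. We use Sauer's lemma and the Hoeffding, McDiarmid, Vapnik–Chervonenkis (VC) and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities in their standard forms (Devroye et al., 1996).

### S1 Properties of one regular kernel

Fix $K\in\mathcal K_n$ with level $v$. By (3) and the nugget condition,
$$
n^{-b}v\le\omega\le v\le K(0)\le n^bv. \tag{4}
$$
Define
$$
\mathcal N(\kappa)=\omega/\kappa+\sum_q\min\{1,S(q)/\kappa\}.
$$
This function is continuous and strictly decreasing, and $\mathcal N(v/n)=n$. Let $\mathcal N^o$ be the same expression without the $3^d$ cubes centered in $\{-1,0,1\}^d$. To *cap* a measure at $\kappa$ means to scale it down to mass $\kappa$ on each cube where its mass is larger.

**Lemma 1.** *For $\kappa>0$ and $A\ge1$, we have $\mathcal N(\kappa/A)\ge cA^\theta\mathcal N^o(\kappa)$. Consequently,*
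$$
\mathcal N\Big(\frac v{An}\Big)\ge cnA^\theta,\qquad \mathcal N\Big(\frac{Av}n\Big)\le C(nA^{-\theta}+1).
$$

*Proof.* By monotonicity we may assume $A=2^\alpha R^{\alpha+1}$ with $R\ge1$. Delete the $3^d$ central cubes from $S$ and cap the rest at $\kappa$. Call the result $S'$, and set
$$
S''(E)=(2R)^{-\alpha}\,\frac1R\int_R^{2R}S'(E/a)\,da .
$$
By (2), $S''\le S$.

Let $q$ have center $z$. If $a\zeta\in q$ for some $a\in[R,2R]$, then $\zeta$ lies within $\sqrt d/2$ of the segment $\{z/a:R\le a\le2R\}$. Such points occupy at most $C(1+|z|/R)$ cubes. Those in the support of $S'$ have $|\zeta|\ge1$, and hence $|\zeta|\ge c(1+|z|/R)$. For each $\zeta$, the set $\{a:a\zeta\in q\}$ has length at most $\sqrt d/|\zeta|$. Fubini's theorem gives $S''(q)\le C(2R)^{-\alpha}\kappa/R=C\kappa/A$. Therefore
$$
\frac A\kappa\sum_q\min\{S(q),\kappa/A\}\ge\frac{cA}\kappa S''(\mathbb R^d)=cR\,\frac{S'(\mathbb R^d)}\kappa .
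$$
Since $R\ge cA^\theta$ and the nugget term grows by the factor $A$, the first claim follows. For the other two, take $\kappa=v/n$ and $\kappa=Av/n$, and use $\mathcal N^o\ge\mathcal N-3^d$. ∎

**Lemma 2.** *For any fixed design with at most $n$ points and any $A\ge1$,*
$$
P\{x:\sigma_K^2(x)\le v/A\}\le CA^{-\theta}.
$$

*Proof.* Let $\kappa=v/(An)$. Let $S'$ be $S$ capped at $\kappa$, and put $K'(h)=\int\cos(\xi^Th)S'(d\xi)$. For a real $\varphi\in L_2$ supported in $\Omega$,
$$
\iint K'(x-x')\varphi(x)\varphi(x')\,dx\,dx'\le\kappa\sum_q\sup_q|\hat\varphi|^2\le C\kappa\|\varphi\|_2^2 .
$$
The last step uses the Sobolev embedding on each cube and Plancherel's identity.

Let $g$ have unit norm in the RKHS of $K'$, and take $\varphi=g\,dP/dx$. The Cauchy–Schwarz inequality gives $\int g^2dP\le(C\kappa\rho\int g^2dP)^{1/2}$. Thus $\int g^2dP\le C\kappa$.

Off the design, $\sigma_K^2\ge\omega+\sigma_{K'}^2$. Also $\sigma_{K'}^2=K'(0)-\sum_jg_j^2$, where the $g_j$ are at most $n$ orthonormal functions in that RKHS. Since $\omega+K'(0)=\kappa\mathcal N(\kappa)$, integration over $E=\{\sigma_K^2\le n\kappa\}$ gives
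$$
n\kappa\ge P(E)\,\kappa\mathcal N(\kappa)-Cn\kappa .
$$
Now apply Lemma 1. ∎

**Lemma 3.** *On any set of at most $2n$ distinct points in $\Omega$, and for $1\le A\le n$, the matrix $\mathbf K$ of $K$ has at most $CnA^{-\theta}$ eigenvalues larger than $Av$. Moreover, $\log\det\mathbf K_n\le n\log v+Cn$.*

*Proof.* Put $\kappa=Av/n$. For each cube with $S(q)>\kappa$, let $p_q=\lceil\log(S(q)/\kappa)\rceil$. Let $V$ be spanned by the evaluation vectors of $g(x)\cos(z^Tx)$ and $g(x)\sin(z^Tx)$, where $z$ is the center of such a cube and $g$ is a polynomial of degree less than $p_q$.

For $\xi\in q$, the Taylor remainder of $e^{i(\xi-z)^Tx}$ on $\Omega$ is at most $(d/2)^{p_q}/p_q!\le Ce^{-p_q}$. If $\Pi$ projects onto $V^\perp$, it follows that
$$
\operatorname{tr}(\Pi\mathbf K\Pi)\le Cn\kappa\,\mathcal N(\kappa)=CAv\,\mathcal N(\kappa).
$$
By the min-max principle, at most $\dim V+C\mathcal N(\kappa)$ eigenvalues exceed $Av$.

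At most $\mathcal N(e^{j-1}\kappa)$ cubes have $p_q=j$, and $p_q\le C\log n$ by (4). Lemma 1 gives
$$
\dim V\le C\sum_{j\le C\log n}j^d\,(nA^{-\theta}e^{-\theta j}+1)\le CnA^{-\theta}.
$$
This proves the first claim.

For the second, $\sum_i\log_+(\lambda_i/v)=\int_1^\infty\#\{i:\lambda_i>Av\}\,dA/A$. All eigenvalues are at most $2n^{b+1}v$, so the integral is at most $Cn+Cn^{1-\theta}\log n\le Cn$. ∎

### S2 A finite approximation of all regular kernels

We add $n$ auxiliary observations $(X_j,Y_j)$, $n<j\le2n$, from the same model and call them test points. It is convenient to generate the $2n$ observations first, at locations $U_1,\dots,U_{2n}$, and then relabel them by an independent uniform permutation $\pi$. Thus $X_i=U_{\pi(i)}$.

Bold letters now denote $2n\times2n$ matrices, relabeled in the same way. We write $\mathbf A_k$ for the leading $k\times k$ block and $\mathbf A_*$ for the block of test points. Also, $y=(Y_1,\dots,Y_{2n})^T$ and $\|g\|_{\mathbf A}^2=g^T\mathbf A^{-1}g$. Set
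$$
\epsilon=n^{-1/(20d)},\qquad\Lambda=\epsilon^{-6}\le n^{0.3}.
$$

A slab of width $1/\Lambda$ has $P$-measure at most $C/\Lambda$. By the VC inequality, with probability at least $1-C/n$,
$$
\text{every slab of width }1/\Lambda\text{ contains at most }Cn/\Lambda\text{ of the points }U_i. \tag{5}
$$

**Lemma 4.** *Under (5), there is a set $\mathcal L$ of positive definite matrices, depending only on $U_1,\dots,U_{2n}$, with $\log|\mathcal L|\le n\epsilon^{5/2}$ and the following property. For each $K\in\mathcal K_n$ with $v(K)=1$, some $\mathbf L^\circ\in\mathcal L$ satisfies*
$$
\mathbf K\preceq\mathbf L^\circ\preceq\mathbf K+C\epsilon(\mathbf K+I).
$$

*Proof. Step 1: averaging along rays.* For $\xi$ in the shell $(1+\epsilon)^j\le|\xi|<(1+\epsilon)^{j+1}$, $j\in\mathbb Z$, let $F(\xi)=(1+\epsilon)^j\xi/|\xi|$. Put $F(0)=0$, and let $\tilde S$ be the image of $S$ under $F$. For a measure $\lambda$, let $\mathcal R\lambda$ be the image of $\lambda(d\zeta)\,ds$, $0\le s<1$, under $(\zeta,s)\mapsto(1+\epsilon)^s\zeta$.

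Let $T_s$ add $s$, modulo one, to the fractional part of $\log_{1+\epsilon}|\xi|$, keeping the shell and the direction. Then $\mathcal R\tilde S$ is the average over $s$ of the images of $S$ under $T_s$. Each $T_s$ is a bijection, and it is piecewise a dilation by $(1+\epsilon)^s$ or $(1+\epsilon)^{s-1}$. Hence (2) gives
$$
(1+\epsilon)^{-\alpha}S\le\mathcal R\tilde S\le(1+\epsilon)^\alpha S. \tag{6}
$$
Define
$$
\psi(t)=\int_0^1\cos((1+\epsilon)^st)\,ds,\qquad \Psi_\zeta=\big(\psi(\zeta^T(U_i-U_j))\big)_{ij}.
$$
Each $\Psi_\zeta$ is positive semidefinite. By (6), the matrix $\omega I+\int\Psi_\zeta\,\tilde S(d\zeta)$ lies between $(1-C\epsilon)\mathbf K$ and $(1+C\epsilon)\mathbf K$. Differentiation and the second mean value theorem give
$$
|\psi^{(p)}|\le2^p,\qquad|\psi(t)|\le\min\{1,\,4/(\epsilon|t|)\}. \tag{7}
$$

*Step 2: few cubes are heavy.* Call a cube *heavy* if it meets the ball $\{|\zeta|\le\Lambda/\epsilon\}$ or if $\tilde S(q)>\Lambda/n$. Call it *light* otherwise. Obtain $\lambda$ from $\tilde S$ by deleting the cubes that meet the ball and capping the others at $\Lambda/n$.

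Fix a cube $q$. The shells outside the ball are thicker than $\Lambda$, so $q$ meets at most two of them. On each shell, $F$ is 1-Lipschitz. Hence the points $\zeta$ that contribute to $\mathcal R\lambda(q)$ lie in at most $C$ cubes, and their $\lambda$-mass is at most $C\Lambda/n$.

Each path $s\mapsto(1+\epsilon)^s\zeta$ has speed at least $\Lambda/2$, so it spends time at most $C/\Lambda$ in $q$. Thus $\mathcal R\lambda(q)\le C/n$. Also $\mathcal R\lambda\le2S$ by (6). Since $v=1$, equation (3) yields
$$
\lambda(\mathbb R^d)\le\sum_q\min\{2S(q),C/n\}\le C .
$$
The light cubes therefore have total $\tilde S$-mass at most $C$. The number of heavy cubes is at most $Cn/\Lambda+C(\Lambda/\epsilon)^d\le Cn/\Lambda$.

*Step 3: heavy cubes.* Let $p=\lceil\log n\rceil$. On each heavy cube, replace $\tilde S$ by a positive measure with at most $p^d$ atoms in the cube and the same moments of degree less than $p$. Such a measure exists by Tchakaloff's theorem (Bayer and Teichmann, 2006). By (4), (7) and Taylor's formula, the total change in each matrix entry is at most $2n^bd^p/p!\le n^{-2}$.

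*Step 4: light cubes.* Suppose $|\zeta|\ge\Lambda/\epsilon$. Summing a row of $\Psi_\zeta$ over slabs orthogonal to $\zeta$, and using (5) and (7), gives
$$
\|\Psi_\zeta\|\le Cn\Lambda^{-1}\log n .
$$
Let $\mathbf B$ be the integral of $\Psi_\zeta$ over the light cubes, and let $m_0\le C$ be their mass. If $m_0=0$, there is nothing to approximate. Otherwise we use Maurey's sampling method (Pisier, 1981). Draw $N=\lceil n\epsilon^3\log^3n\rceil$ independent points $\zeta_i$ from the normalized light part of $\tilde S$. The matrices
$$
N^{-1}(\mathbf B+\epsilon I)^{-1/2}(m_0\Psi_{\zeta_i}+\epsilon I)(\mathbf B+\epsilon I)^{-1/2}
$$
are independent and positive semidefinite. Their means sum to $I$, and their norms are at most $R=C\epsilon^2/\log^2n$.

For such matrices, the matrix Chernoff inequality (Tropp, 2012) states that the sum differs from $I$ by more than $\epsilon$ in norm with probability at most $4n\exp(-\epsilon^2/(3R))$. This bound is less than one. Hence some realization $\hat{\mathbf B}=m_0N^{-1}\sum_i\Psi_{\zeta_i}$ satisfies $\pm(\hat{\mathbf B}-\mathbf B)\preceq\epsilon(\mathbf B+\epsilon I)$. Note that $\mathbf B\preceq2\mathbf K$.

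*Step 5: rounding.* We now have at most $N_0=n\epsilon^3\log^Cn\le n$ atoms, with total weight at most $n^b$. Round their weights and $\omega$ down to multiples of $n^{-3}$.

The hyperplanes $\{\zeta:\zeta^T(U_i-U_j)=kn^{-b-2}\}$, for integers $|k|\le n^{2b+5}$, divide $\mathbb R^d$ into at most $n^C$ faces. By (7), each entry of $\Psi_\zeta$ varies by at most $Cn^{-b-2}$ on a face. Move every atom to a fixed representative of its face. The two operations change each entry of the matrix by at most $Cn^{-2}$.

The resulting matrix $\mathbf K^\circ$ takes at most $n^{C(N_0+1)}\le\exp(n\epsilon^{5/2})$ values as $K$ varies. It satisfies $\pm(\mathbf K^\circ-\mathbf K)\preceq C_1\epsilon(\mathbf K+I)$ for a constant $C_1$. Take $\mathbf L^\circ=(\mathbf K^\circ+C_1\epsilon I)/(1-C_1\epsilon)$. ∎

For a general $K\in\mathcal K_n$, apply the lemma to $K/v$ and round $v$ up to an integer power $\bar v$ of $1+\epsilon$. We call $\mathbf L=\bar v\mathbf L^\circ$ the *envelope* of $K$. For a fixed constant $C_0$,
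$$
\mathbf K\preceq\mathbf L\preceq(1+C_0\epsilon)(\mathbf K+\tau I),\qquad\tau=C_0\epsilon v. \tag{8}
$$

### S3 From training points to test points

Let $J(\mathbf A,t)$ count the eigenvalues of $\mathbf A$ that are at most $t$. The next proof uses VC symmetrization, and it combines interlacing with bounded differences as in Guntuboyina and Leeb (2009).

**Lemma 5.** *With probability at least $1-C/n$, (5) holds and every $\mathbf L^\circ\in\mathcal L$ has the following properties.*

*(a) $J(\mathbf L^\circ_n,2^j)\le J(\mathbf L^\circ_*,2^j)+\epsilon n$ for all integers $|j|\le n$.*

*(b) For $1\le r\le2n$, every $u$ in the span of $y$ and the $r-1$ leading eigenvectors of $\mathbf L^\circ$ satisfies*
$$
\#\{j>n:|u_j|>1\}\le\#\{i\le n:|u_i|>1\}+\epsilon n+Cn(r/n)^{1/3}.
$$

*Proof.* Choose the eigenvectors before relabeling. The law of $\pi$ is unchanged if we swap the labels $i$ and $n+i$ independently with probability $1/2$. Condition on everything except these swaps.

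In (a), the difference of the two counts has mean zero. By interlacing, one swap changes it by at most two. McDiarmid's inequality bounds the failure probability by $e^{-\epsilon^2n/2}$.

In (b), the sets $\{i:u_i>1\}$ form a class of VC dimension at most $r$. By Sauer's lemma, there are at most $(2en/r)^{2r}$ sets of the form $\{i:|u_i|>1\}$. For each set, the difference of the two counts exceeds $s$ with probability at most $e^{-s^2/(2n)}$. Take $s=\epsilon n+Cn(r/n)^{1/3}$ with $C$ large. The total failure probability is then at most $e^{-\epsilon^2n/2}$.

A union bound over $j$, $r$ and $\mathcal L$ finishes the proof. ∎

In the next lemma, $\mathbb P'$ and $\mathbb E'$ refer to auxiliary randomness, with all observations held fixed. The vector $g$ may be nonrandom. The split into leading and trailing eigenvectors is familiar from sampling recovery (Krieg and Ullrich, 2021).

**Lemma 6.** *On the event of Lemma 5, let $K\in\mathcal K_n$ have level $v$ and envelope $\mathbf L$. Suppose $\mathbb E'\|g\|_{\mathbf L}^2\le\delta nt^2/v$ for some $\delta,t>0$. Then, for both $u=g$ and $u=y-g$,*
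$$
\frac1n\sum_{j>n}\mathbb P'(|u_j|>3t)\le\frac1n\sum_{i\le n}\mathbb P'(|u_i|>t)+C(\delta^c+n^{-c}).
$$

*Proof.* We may assume $\delta\le1$. Put $A=\min\{\delta^{-1/2},n\}$. By (8) and Lemma 3, at most $CnA^{-\theta}$ eigenvalues of $\mathbf L$ exceed $3Av$. If there are more than $n$ of them, the claim is trivial.

Otherwise, write $g=g'+g''$, where $g'$ is the projection onto the corresponding eigenvectors. Then $|g''|^2\le3Av\|g\|_{\mathbf L}^2$. The expected number of coordinates with $|g_i''|>t$ is thus at most $3A\delta n\le3\sqrt\delta\,n$.

Let $u'$ be $g'$ or $y-g'$, respectively. Apply Lemma 5(b) to $u'/(2t)$. Outside the coordinates just counted, $|u_j|>3t$ implies $|u'_j|>2t$, and $|u'_i|>2t$ implies $|u_i|>t$. Taking expectations gives the claim, with error term $C(\sqrt\delta+A^{-\theta/3}+\epsilon)$. ∎

Define $\gamma>0$ by $n^{-2\gamma}=\epsilon^{\theta/5}$, and put $\Delta=n^{1-2\gamma}$.

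**Lemma 7.** *Let $K$ be a fitted kernel with level $v$ and envelope $\mathbf L$. With probability at least $1-C/n$, the event of Lemma 5 occurs and the following statements hold.*

*(a) $\log\det\mathbf K_n\ge n\log v-Cn$.*

*(b) $\log\det\mathbf L_n-\log\det\mathbf K_n\le\Delta$, and $\operatorname{tr}\{\tau(\mathbf K_n+\tau I)^{-1}\}\le\Delta$.*

*(c) For every $A\ge1$, at most $n(CA^{-\theta}+\epsilon)$ test points have $\sigma_K^2(X_j)\le v/A$.*

*Proof.* Given the training data, $K$ is fixed and the test locations are independent with law $P$. Part (c) follows from Lemma 2 and the DKW inequality.

The diagonal entries of $\mathbf K_*^{-1}$ are the reciprocals of leave-one-out variances within the test block. By Lemma 2, the expected number of entries that are at least $\sqrt A/v$ is at most $CnA^{-\theta/2}$. The principal submatrix on the other indices has trace at most $n\sqrt A/v$. It therefore has at most $n/\sqrt A$ eigenvalues that are at least $A/v$. By interlacing, the expectation of $J(\mathbf K_*,v/A)$ is at most $CnA^{-\theta/2}$.

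Changing one test point changes this count by at most one. McDiarmid's inequality, applied at dyadic values of $A$, shows that with probability at least $1-C/n$,
$$
J(\mathbf K_*,v/A)\le CnA^{-\theta/2}+\epsilon n\qquad\text{for all }0<A\le n .
$$

We transfer this bound to the training block through $\mathbf L^\circ$. For $1\le A\le1/\epsilon$, Lemmas 4 and 5(a) give
$$
J(\mathbf K_n,v/A)\le J(\mathbf L^\circ_n,C/A)\le J(\mathbf L^\circ_*,2C/A)+\epsilon n\le J(\mathbf K_*,2Cv/A)+\epsilon n .
$$
Hence
$$
J(\mathbf K_n,v/A)\le CnA^{-\theta/2},\qquad1\le A\le1/\epsilon. \tag{9}
$$
By (4), every eigenvalue $\lambda_i$ of $\mathbf K_n$ is at least $n^{-b}v$. Therefore
$$
\sum_i\log_+(v/\lambda_i)=\int_1^{n^b}J(\mathbf K_n,v/A)\frac{dA}A\le Cn+Cn\epsilon^{\theta/2}\log n\le Cn,
$$
which proves (a).

Splitting the eigenvalues at $v\sqrt\epsilon$ and using (9) gives
$$
\sum_i\log(1+\tau/\lambda_i)\le Cn\sqrt\epsilon+Cn\epsilon^{\theta/4}\log n\le\Delta/2 .
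$$
Part (b) follows from (8) and the inequality $x/(1+x)\le\log(1+x)$. ∎

### S4 Proofs of Theorems 1 and 2

Write $K=\hat K$ and $v=v(\hat K)$. We work on the event of Lemma 7 and suppose that $Q(K)\le n$.

Let $g$ be the conditional mean of a $N(0,\mathbf K)$ vector, given that its first $n$ coordinates equal $Y$. Then $y-g$ vanishes on the training points, and $\|g\|_{\mathbf L}^2\le\|g\|_{\mathbf K}^2=Q(K)\le n$. Apply Lemma 6 with $t^2=Tv$ and $\delta=1/T$. It shows that at most $Cn(T^{-c}+n^{-c})$ test points have an error larger than $3\sqrt{Tv}$.

Given the training data, the test errors are independent and identically distributed. By the DKW inequality, outside a further event of probability at most $C/n$,
$$
\mathbb P_*\{|Y_*-\hat y_K(X_*)|>3\sqrt{Tv}\}\le C(T^{-c}+n^{-c})\qquad\text{for all }T\ge1. \tag{10}
$$
Lemma 2 gives $\mathbb P_*\{\sigma_K^2(X_*)\le v/T\}\le CT^{-\theta}$. Taking $T=t/3$ proves Theorem 1, since the case $t<3$ is trivial.

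Next, let $g$ be a centered Gaussian vector with the conditional covariance of $N(0,\mathbf K)$ given the first $n$ coordinates. It vanishes on the training points, and $\mathbb E'\|g\|_{\mathbf K}^2=n$. If $\sigma_K(X_j)\ge3t$, then $\mathbb P'(|g_j|>3t)\ge0.3$. Lemma 6 and the DKW inequality give, in the same way,
$$
\mathbb P_*\{\sigma_K(X_*)>3\sqrt{Tv}\}\le C(T^{-c}+n^{-c})\qquad\text{for all }T\ge1. \tag{11}
$$

Finally, take any $K'\in\mathcal F$ and compare $K$ with the multiple $Q(K')K'/n$. Lemma 7(a), the hypothesis of Theorem 2 and Lemma 3 yield
$$
n\log v-Cn\le l(K)\le l\big(Q(K')K'/n\big)+n\le n\log\{v(K')Q(K')/n\}+Cn .
$$
Thus $v\le CR_n^2$. Together with (10) and (11), this proves Theorem 2. ∎

### S5 Proof of Theorem 3

Let $\mathbf A$ be positive definite and $k\le n$. We write $Q_k(\mathbf A)$ and $l_k(\mathbf A)$ for the quadratic form and the loss based on the first $k$ observations. For $j>k$, let $p_{k,j}^{\mathbf A}$ be the conditional law of coordinate $j$ under $N(0,\mathbf A)$, given those observations. Denote its variance by $\sigma_{k,j}^2(\mathbf A)$. Put $n_0=\lceil n^{1-\gamma}\rceil$.

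**Lemma 8.** *On the event of Lemma 7, suppose that $\mathbf K\preceq\mathbf A\preceq\mathbf L$, $n-n_0\le k\le n$, and $Q_n(\mathbf K)-Q_k(\mathbf A)\le n_0\log^2n$. Then*
$$
\frac1n\sum_{j>n}\mathrm{TV}(p^{\mathbf K}_{n,j},p^{\mathbf A}_{k,j})\le Cn^{-c}.
$$

*Proof.* Set $t^2=vn^{-\gamma/2}$. Below, "most" means all but $Cn^{1-c}$ of the test indices.

*Means.* Let $m'$ be the conditional mean vector under $\mathbf K$ given $n$ observations, and $m''$ the one under $\mathbf A$ given $k$ observations. Among vectors that agree with $y$ in the first $k$ coordinates, $m''$ has the least $\mathbf A$-norm. For $g=m'-m''$, it follows that
$$
\|g\|_{\mathbf L}^2\le\|g\|_{\mathbf A}^2=\|m'\|_{\mathbf A}^2-Q_k(\mathbf A)\le Q_n(\mathbf K)-Q_k(\mathbf A).
$$
At most $n_0$ training coordinates of $g$ are nonzero. Lemma 6 gives $|g_j|\le3t$ for most $j$.

*Variances.* Take independent auxiliary vectors $G\sim N(0,\mathbf K)$ and $e\sim N(0,\tau I)$, and now let
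$$
g=\mathbb E'[G\mid G_1,\dots,G_n,\,e]-\mathbb E'[G\mid G_1+e_1,\dots,G_k+e_k].
$$
The two conditioning fields are nested. Orthogonality gives $\mathbb E'g_i^2\le\tau$ for $i\le k$, and
$$
\sigma_{k,j}^2(\mathbf K+\tau I)=\sigma^2_{n,j}(\mathbf K)+\mathbb E'g_j^2+\tau\qquad(j>n).
$$
It also gives
$$
\mathbb E'\|g\|_{\mathbf K}^2=n-\operatorname{tr}\{\mathbf K_k(\mathbf K_k+\tau I)^{-1}\}=n-k+\operatorname{tr}\{\tau(\mathbf K_k+\tau I)^{-1}\}\le n_0+\Delta .
$$
The last step uses interlacing and Lemma 7(b).

For $i\le k$, we have $\mathbb P'(|g_i|>t)\le\tau/t^2\le Cn^{-c}$. Since $g$ is centered Gaussian, Lemma 6 implies $\mathbb E'g_j^2\le9t^2$ for most $j$. For these indices, (8) gives
$$
\sigma^2_{n,j}(\mathbf K)\le\sigma_{k,j}^2(\mathbf A)\le(1+C_0\epsilon)\{\sigma^2_{n,j}(\mathbf K)+10t^2\}.
$$

By Lemma 7(c), $\sigma_{n,j}^2(\mathbf K)\ge vn^{-\gamma/4}$ for most $j$. Hence, for most $j$, the standardized difference of the means and the relative difference of the variances are both at most $Cn^{-\gamma/8}$. The total variation distance is of the same order. ∎

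We now prove the theorem. Rescale so that $K_0(0)=1$. Let $K=\hat K$ have level $v$ and envelope $\mathbf L$. We apply Lemma 7 to both $K$ and $K_0$.

The increments of $Q_k(\mathbf K_0)$ are independent $\chi_1^2$ variables. With probability at least $1-C/n$,
$$
n/2\le Q_n(\mathbf K_0)\le2n,\qquad Q_n(\mathbf K_0)-Q_{n-n_0}(\mathbf K_0)\le2n_0. \tag{12}
$$
Then $|Y|^2\ge n^{1-b}/2$ and $l(K_0)\le2n$. By (4),
$$
\frac{n^{-2b}}{2v}+n\log(n^{-b}v)\le l(K)\le3n .
$$
This forces $n^{-C}\le v\le n^C$. Therefore $\mathbf L\succeq n^{-C}I$, and $\mathbf L$ belongs to
$$
\mathcal L^+=\{(1+\epsilon)^j\mathbf L^\circ:\ |j|\le n,\ \mathbf L^\circ\in\mathcal L\}.
$$

We next use the standard Hellinger bound for likelihood ratios (see Zhang, 2006) in sequential form. For $\mathbf A\in\mathcal L^+$, define
$$
H_i(\mathbf A)=\frac1{2n-i}\sum_{j>i}\Big(1-\int\sqrt{p^{\mathbf A}_{i,j}\,p^{\mathbf K_0}_{i,j}}\Big).
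$$
Condition on the locations $U$, the labels $\pi(1),\dots,\pi(i)$ and the responses $Y_1,\dots,Y_i$. These determine $H_i(\mathbf A)$. The next label is uniform among the remaining ones, so the square root of the next likelihood ratio factor has conditional mean $1-H_i(\mathbf A)$. It follows that
$$
\exp\Big\{\tfrac14\big(l_k(\mathbf K_0)-l_k(\mathbf A)\big)+\sum_{i<k}H_i(\mathbf A)\Big\}
$$
is a supermartingale in $k$, starting at one.

Apply Markov's inequality at the threshold $e^{\epsilon n}$, with a union bound over $k\le n$ and $\mathcal L^+$. Since $4\epsilon n\le\Delta$, with probability at least $1-C/n$,
$$
l_k(\mathbf K_0)+4\sum_{i<k}H_i(\mathbf L)\le l_k(\mathbf L)+\Delta\qquad\text{for all }k\le n. \tag{13}
$$

Since $Q_n(\mathbf L)\le Q_n(\mathbf K)$, Lemma 7(b) and the likelihood hypothesis give $l_n(\mathbf L)\le l_n(\mathbf K_0)+2\Delta$. Thus $\sum_{i<n}H_i(\mathbf L)\le\Delta$, and some $k\in\{n-n_0,\dots,n-1\}$ has $H_k(\mathbf L)\le n^{-\gamma}$. Total variation is at most $\{2(1-\int\sqrt{pp'})\}^{1/2}$, so
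$$
\frac1n\sum_{j>n}\mathrm{TV}(p^{\mathbf L}_{k,j},p^{\mathbf K_0}_{k,j})\le Cn^{-\gamma/2}. \tag{14}
$$

It remains to pass from $k$ observations to $n$. By (13) and Lemma 7(b),
$$
\begin{aligned}
Q_n(\mathbf K)-Q_k(\mathbf L)&=l_n(\mathbf K)-l_k(\mathbf L)+\log\det\mathbf L_k-\log\det\mathbf K_n\\
&\le l_n(\mathbf K_0)-l_k(\mathbf K_0)+3\Delta+\log\det\mathbf L_k-\log\det\mathbf L_n\\
&\le Cn_0\log n .
\end{aligned}
$$
The last line uses (12). It also uses that conditional variances are at most one under $\mathbf K_0$ and at least $n^{-C}$ under $\mathbf L$.

Lemma 8 now applies to $K$ with $\mathbf A=\mathbf L$. By (12), it also applies to $K_0$ with $\mathbf A=\mathbf K_0$. Combining both conclusions with (14), we obtain
$$
\frac1n\sum_{j>n}\mathrm{TV}(p^{\mathbf K}_{n,j},p^{\mathbf K_0}_{n,j})\le Cn^{-c}
$$
with probability at least $1-C/n$. The left side is at most one, and its expectation is the quantity in Theorem 3. ∎

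### S6 Proofs of the corollaries

*Proof of Corollary 1.* Put $\Phi_\beta=\Phi$ if $\beta=\nu$, and $\Phi_\beta=\sum_{j\ge0}4^{-j\beta}\Phi(2^j\cdot)$ otherwise. In the second case, the spectral density is comparable to $\sum_j4^{j(\nu-\beta)}(4^j+t^2)^{-\nu-1/2}$. Splitting this sum at $2^j=|t|$ shows that, in both cases, the density is comparable to $(1+t^2)^{-\beta-1/2}$.

Let $\lambda$ be a probability measure on the unit sphere with $m\le\infty$ support points. Let $K\in\mathcal P_n$ be $\int\Phi_\beta(u^Th)\lambda(du)$ plus a nugget of order $n^{-b}$. For $R\ge1$, its spectral mass outside the ball of radius $R$ is at most $CR^{-2\beta}$. Inside the ball, its spectral support meets at most $C\min\{mR,R^d\}$ cubes.

Take $R=c\max\{n/m,n^{1/d}\}$, so that this number is at most $n/2$. Then (3) and $b\ge2\nu$ give $v(K)\le CR^{-2\beta}$.

For (a), give $u_k$ the weight $\lambda_k=\|f_k\|_{H^{\beta+1/2}}/B$. The formula for the RKHS norm of a sum of kernels gives $\|f\|_K^2\le C\sum_k\|f_k\|_{H^{\beta+1/2}}^2/\lambda_k=CB^2$.

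For (b), take $\lambda$ uniform. The spectral density is then comparable to $|\xi|^{1-d}(1+|\xi|^2)^{-\beta-1/2}$, which is at least $(1+|\xi|^2)^{-\beta-d/2}$. Hence $\|f\|_K\le C\|f\|_{H^{\beta+d/2}}$.

In both cases, use $R_n^2\le v(K)\|f\|_K^2/n$. ∎

*Proof of Corollary 2.* Constants may now depend on $K_0$. Its spectral measure has mass away from the origin, so by (2) its support is unbounded. Thus $\mathcal N^o(1)\ge c$ for $K_{0,n}$. Lemma 1 with $A=Cn^{\alpha+1}$ gives $v(K_{0,n})\ge cn^{-\alpha}$.

Let $\mathbf A$ be the matrix of $K_{0,n}$ on $X_1,\dots,X_{n+1}$. Apply Lemma 2, with $A=n^{2\alpha+2}$, to each leave-one-out variance. With probability at least $1-C/n$, we get $\operatorname{tr}\mathbf A^{-1}\le Cn^{3\alpha+3}$.

On this event, the eigenvalues $x_i$ of $2n^{-b}K_0(0)\mathbf A^{-1}$ sum to at most $C/n$. Given the locations, the Kullback–Leibler divergence of the $n+1$ responses under $K_0$ from those under $K_{0,n}$ is
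$$
\tfrac12\sum_i\{-x_i-\log(1-x_i)\}\le C/n^2 .
$$
By Pinsker's inequality, the two joint laws of locations and responses are within $C/n$ in total variation. The expected distance between their conditional laws of $Y_{n+1}$ is at most twice this amount. Apply Theorem 3 to $K_{0,n}$, change the law of the training data, and use the triangle inequality. ∎
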